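\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{problem}[definition]{Problem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Consensus test for formations with polynomial dynamics:
a counterexample, and a short proof under a sign condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of the preprint arXiv:1612.01375 by Massioni and Scorletti
states that a set of linear matrix inequalities (LMIs) implies consensus of
identical polynomial agents. It cannot be proved at full strength, because it is
false: we give a counterexample with two scalar agents. After adding a sign
condition on the slack matrix of the LMIs, we prove in a few lines that every
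solution existing for all positive times reaches consensus. Among the slack
matrices for which the LMIs can hold, this condition singles out exactly those
that make the test valid for every formation.
\end{abstract}

\section{Introduction}

A network of identical linear agents can be studied one eigenvalue of its
interconnection matrix at a time, so that a large stability problem becomes a
family of small ones \cite{fax,mv}. For nonlinear agents, a classical route to
synchronisation is to assume an inequality on the increments of the nonlinearity
and to sum it over pairs of agents \cite{wu,belykh}. This leads to small LMIs for
networks of Lur'e systems \cite{zhang}. LMI conditions based on polynomial
Lyapunov functions are also available \cite{han}.

Massioni and Scorletti \cite[Theorem~7]{ms} proposed an eigenvalue-wise test for
polynomial agents that has no incremental hypothesis, and relies instead on the
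slack matrices of sum of squares (SOS) programming. The aim of the present work
was a simpler proof of that theorem. \emph{This aim cannot be met as posed, since
the theorem is false} (Proposition~\ref{pro:cex}). We therefore give a short proof
of a corrected statement, which assumes a sign condition on the slack matrix and
the existence of the solution for all positive times (Theorem~\ref{the:main}). We
then show that no weaker condition on the slack matrix alone would do
(Theorem~\ref{the:sharp}). The second theorem of that paper
\cite[Theorem~9]{ms} is true with its strict inequalities, and we prove it, but
its hypotheses hold only for affine dynamics.

The Lyapunov function and the decomposition that we use come from \cite{ms,mv}.
The sign condition is an incremental quadratic constraint in the sense of
\cite{ac}, and its summation over pairs of agents follows \cite{wu,zhang}. We know
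of no earlier counterexample, correction or alternative proof. All our statements
about \cite{ms} concern the preprint; of the later journal version \cite{msj} we
have seen only the abstract.

\section{Preliminaries}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $I_n$ is the identity matrix, and
$\mathbf{1}_N$ is the all-ones vector. The signs $\prec$, $\preceq$, $\succ$,
$\succeq$ refer to the semidefinite order. Throughout, $N\geqslant2$ and
$n,d\geqslant1$.

\subsection{Agent dynamic}
For $u\in\R^n$ let
\[
\chi(u)=[\,1,\ u^\top,\ h(u)^\top]^\top\in\R^\rho,
\]
where $h(u)$ lists the monomials of degrees $2,\dots,d$. An isolated agent obeys
$\dot u=f(u)=A_a\chi(u)$, so $f$ has degree at most $d$. Let $\Gamma$ be the
matrix with $\Gamma\chi(u)=u$, and let $\Pi$ be the matrix that deletes the first
entry of a vector of $\R^\rho$.

A \emph{slack matrix} is a symmetric $Q$ such that
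\begin{equation}
\chi(u)^\top Q\chi(u)=0\quad\text{for all }u\in\R^n.
\label{eq:slack}
\end{equation}
These are the matrices written $\sum_j\tau_jQ_j$ in \cite{ms}. For $d=1$ the only
one is $Q=0$. With $\Delta=\chi(u)-\chi(v)$, equation \eqref{eq:slack} gives
\begin{equation}
\Delta^\top Q\Delta=-2\chi(u)^\top Q\chi(v).
\label{eq:incr}
\end{equation}

\subsection{Formations}
Given $A_a,A_b\in\R^{n\times\rho}$ and $\mathcal P\in\R^{N\times N}$, a
\emph{formation} is the system
\begin{equation}
\dot x_i=A_a\chi_i+\sum_{j=1}^N\mathcal P_{ij}A_b\chi_j,\qquad i=1,\dots,N,
\label{eq:formation}
\end{equation}
where $\chi_i=\chi(x_i)$. A solution \emph{reaches consensus} if
$\|x_i-x_j\|\to0$ as $t\to\infty$ for all $i,j$.

\subsection{Problem formulation}
The following hypothesis of \cite{ms} is in force in the whole paper.

\begin{assumption}
$\mathcal P$ is symmetric and its kernel is spanned by $\mathbf 1_N$. Its
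eigenvalues are denoted $\lambda_1=0,\lambda_2,\dots,\lambda_N$.
\end{assumption}

For a slack matrix $Q$ and symmetric $L_1,\dots,L_l\in\R^{n\times n}$, put
\begin{align*}
A(\lambda)&=A_a+\lambda A_b,\qquad
L(\lambda)=\textstyle\sum_{j=1}^l\lambda^jL_j,\\
M(\lambda)&=Q+\Gamma^\top L(\lambda)A(\lambda)+A(\lambda)^\top L(\lambda)\Gamma\\
&\qquad+\Gamma^\top L(\lambda)\Gamma.
\end{align*}

\begin{definition}[LMI test]
A formation \emph{passes the test with $Q$} if there are $l$ and
$L_1,\dots,L_l$ such that
\begin{equation}
L(\lambda_k)\succ0,\quad \Pi M(\lambda_k)\Pi^\top\preceq0,\quad k=2,\dots,N.
\label{eq:test}
\end{equation}
\end{definition}

The second inequality says that $z^\top M(\lambda_k)z\leqslant0$ whenever the
first entry of $z$ is zero. Conditions \eqref{eq:test} are (8) and (9) of
\cite{ms}, with the misprinted description of $\Gamma$ read as in the proof given
there. Theorem~7 of \cite{ms} asserts that passing the test with any $Q$ implies
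consensus. As this turns out to be false, we address the following question.

\begin{problem}
For which slack matrices $Q$ does passing the test with $Q$ imply consensus?
\label{prob}
\end{problem}

We will twice need the polynomial
\begin{equation}
p(\lambda)=1-\textstyle\prod_{\mu}(1-\lambda/\mu),
\label{eq:p}
\end{equation}
where $\mu$ runs over the distinct nonzero eigenvalues of $\mathcal P$. It has
degree less than $N$, with $p(0)=0$ and $p(\lambda_k)=1$ for $k\geqslant2$. Hence
any multiple of $p(\lambda)I_n$ is an admissible $L(\lambda)$.

\section{Formation Lyapunov function}
\label{sec:lya}

Choose an orthonormal basis $s_1,\dots,s_N$ of $\R^N$ with
$\mathcal Ps_k=\lambda_ks_k$ and $s_1=\mathbf 1_N/\sqrt N$. Define
\begin{gather*}
z_k=\sum_{i=1}^N s_{k,i}\,\chi_i,\qquad
y_k=\Gamma z_k=\sum_{i=1}^N s_{k,i}\,x_i,\\
V=\sum_{k=2}^N y_k^\top L(\lambda_k)y_k.
\end{gather*}
This is the Lyapunov function of \cite{ms}, written directly in the eigenbasis.

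\section{Main result}

We first show that the test alone is not sufficient.

\begin{proposition}
There is a formation with $N=2$, $n=1$, $d=3$ that passes the test and has an
equilibrium with $x_1\neq x_2$. Hence \cite[Theorem~7]{ms} is false.
\label{pro:cex}
\end{proposition}

\begin{proof}
With $\chi(u)=[1,u,u^2,u^3]^\top$, take
\[
\mathcal P=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
\begin{aligned}A_a&=[\,0,\,-8,\,6,\,-1\,],\\A_b&=[\,0,\,-3,\,0,\,0\,].\end{aligned}
\]
Then $\lambda_2=1$, $f(u)=-u(u-2)(u-4)$, and the formation is
\begin{align*}
\dot x_1&=f(x_1)+\tfrac32(x_2-x_1),\\
\dot x_2&=f(x_2)+\tfrac32(x_1-x_2).
\end{align*}
Since $f(1)=-3$ and $f(3)=3$, the point $(1,3)$ is an equilibrium. Now take
$l=1$, $L_1=1$ and
\[
Q=\begin{bmatrix}0&0&0&0\\0&0&0&1\\0&0&-2&0\\0&1&0&0\end{bmatrix}.
\]
We have $\chi(u)^\top Q\chi(v)=uv(u-v)^2$, so $Q$ is a slack matrix. Finally
$L(1)=1$ and
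\[
\Pi M(1)\Pi^\top=\begin{bmatrix}-21&6&0\\6&-2&0\\0&0&0\end{bmatrix}\preceq0,
\]
because $21\cdot2>6^2$.
\end{proof}

The argument in \cite{ms} breaks down just after its equation (12), where the term
belonging to $\lambda_1=0$ is taken to be zero. That term is $z_1^\top Qz_1$. The
vector $z_1$ is a combination of several monomial vectors, so \eqref{eq:slack}
does not apply to it. At the equilibrium above the term equals $12$. Keeping track
of it gives both the missing hypothesis and the proof.

\begin{theorem}
Suppose that \eqref{eq:formation} passes the test with $Q$, and that on a set
$\Omega\subseteq\R^n$ (for instance $\Omega=\R^n$)
\begin{equation}
\chi(u)^\top Q\chi(v)\leqslant0\quad\text{for all }u,v\in\Omega.
\label{eq:sign}
\end{equation}
Then every solution defined on an interval $[t_0,\infty)$, with all $x_i(t)$ in
$\Omega$, satisfies $\|x_i-x_j\|=O(e^{-t/2})$ for all $i,j$.
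\label{the:main}
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:formation} by $s_{k,i}$ and summing over $i$ gives
$\dot y_k=A(\lambda_k)z_k$. For $k\geqslant2$ the first entry of $z_k$ is
$s_k^\top\mathbf 1_N=0$, so by \eqref{eq:test}
\[
0\geqslant z_k^\top M(\lambda_k)z_k
=z_k^\top Qz_k+y_k^\top L(\lambda_k)(2\dot y_k+y_k).
\]
The basis being orthonormal,
$\sum_{k=1}^N z_k^\top Qz_k=\sum_i\chi_i^\top Q\chi_i=0$. Summing over
$k\geqslant2$ and using \eqref{eq:sign}, we get
\begin{align*}
\dot V+V&\leqslant-\sum_{k\geqslant2}z_k^\top Qz_k=z_1^\top Qz_1\\
&=\frac1N\sum_{i,j}\chi_i^\top Q\chi_j\leqslant0.
\end{align*}
Thus $e^tV$ is nonincreasing. As $L(\lambda_k)\succ0$, each $y_k$ with
$k\geqslant2$ is $O(e^{-t/2})$, and so is
$x_i-x_j=\sum_{k\geqslant2}(s_{k,i}-s_{k,j})y_k$.
\end{proof}

The proof needs no auxiliary lemma and no Kronecker products. Condition
\eqref{eq:sign} holds on $\R^n$ if $-\chi(u)^\top Q\chi(v)$ is a sum of squares in
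$(u,v)$. This is one more LMI \cite{parrilo}, of a size independent of $N$.

Existence for all positive times has to be assumed, even when $Q=0$. Indeed, take
$\mathcal P$ and $L$ as in Proposition~\ref{pro:cex}, with $d=2$, $A_a=[0,0,1]$
and $A_b=[0,-1,-1]$. Then $\Pi M(1)\Pi^\top=\mathrm{diag}(-1,0)$, yet
$x_1=x_2=1/(1-t)$ is a solution.

The next result shows that \eqref{eq:sign} is the weakest possible condition on
$Q$.

\begin{theorem}
Fix $n$, $d$, $\mathcal P$, and a slack matrix $Q$ with which at least one
formation passes the test. If $\chi(u)^\top Q\chi(v)>0$ for some $u,v$, then
$u\neq v$, and there are $A_a,A_b$ for which \eqref{eq:formation} passes the test
with $Q$ and has the equilibrium $x_1=u$, $x_2=\dots=x_N=v$.
\label{the:sharp}
\end{theorem}

\begin{proof}
By \eqref{eq:slack}, $\delta=u-v\neq0$. Let $\Delta=\chi(u)-\chi(v)$ and
\[
\alpha=-\frac{\Delta^\top Q\Delta}{\|\delta\|^2},\qquad
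H=\frac{(h(u)-h(v))\,\delta^\top}{\|\delta\|^2}.
\]
Then $\alpha>0$ by \eqref{eq:incr}, and $H\delta=h(u)-h(v)$. Each $z\in\R^\rho$
with first entry zero can be written uniquely as
$z=[\,0,\,a^\top,\,(Ha+b)^\top]^\top$. In these coordinates
\begin{equation}
z^\top Qz+\alpha\|a\|^2=a^\top Ca+2a^\top Eb+b^\top Fb
\label{eq:blocks}
\end{equation}
for some matrices $C=C^\top$, $E$ and $F=F^\top$.

If $a=0$ then $\Gamma z=0$, so $z^\top M(\lambda_2)z=b^\top Fb$ whatever the
formation. Since one formation passes the test, $F\preceq0$. The choice
$(a,b)=(\delta,0)$ gives $z=\Delta$, so $\delta^\top C\delta=0$ by the definition
of $\alpha$. Consequently the matrix
\[
B=\frac C2+\frac{\delta\delta^\top C-C\delta\delta^\top}{2\|\delta\|^2}
\]
satisfies $B+B^\top=C$ and $B\delta=0$. The polynomial map
$g(w)=Bw+E(h(w)-Hw)$ therefore has $g(u)=g(v)$.

Define the formation by $A_a\chi(w)=(g(v)-g(w))/\alpha$ and $A_b=0$. It has the
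required equilibrium. For $z$ as above, $\alpha A_az=-Ba-Eb$. Taking
$L(\lambda)=\alpha p(\lambda)I_n$, we have $L(\lambda_k)=\alpha I_n\succ0$ for
$k\geqslant2$, and by \eqref{eq:blocks}
\begin{align*}
z^\top M(\lambda_k)z&=z^\top Qz+\alpha\|a\|^2-2a^\top(Ba+Eb)\\
&=b^\top Fb\leqslant0.\qedhere
\end{align*}
\end{proof}

Theorems~\ref{the:main} and~\ref{the:sharp} settle Problem~\ref{prob}. Let $Q$ be
a slack matrix with which the test can be passed. The test with $Q$ guarantees
consensus, for every formation and every solution staying in $\Omega$ for all
positive times, if and only if \eqref{eq:sign} holds.

\section{Variation on the main result}

\subsection{The Kalman--Yakubovich--Popov form of the test}

Theorem~9 of \cite{ms} replaces \eqref{eq:test} by two LMIs that involve bounds
$\underline\lambda\leqslant\lambda_k\leqslant\overline\lambda$, $k\geqslant2$. We
restate them with consistent block sizes. Let $m=\lceil(l+1)/2\rceil$, $\nu_1=n$,
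$\nu_2=\rho-1$, and
\[
\phi_r(\theta)=[\,\theta^mI_{\nu_r},\,\dots,\,\theta I_{\nu_r},\,I_{\nu_r}]^\top,
\qquad r=1,2.
\]
Let $J_r$ delete the last block and $K_r$ the first block, so that
$J_r\phi_r(\theta)=\theta K_r\phi_r(\theta)$. Let $W_1,W_2$ be symmetric matrices
such that, for $k\geqslant2$,
\begin{align*}
\phi_1(\lambda_k)^\top W_1\phi_1(\lambda_k)&=-L(\lambda_k),\\
\phi_2(\lambda_k)^\top W_2\phi_2(\lambda_k)&=\Pi M(\lambda_k)\Pi^\top.
\end{align*}
For $\mathcal D_r=\mathcal D_r^\top\succ0$ and $\mathcal G_r=-\mathcal G_r^\top$,
put
\begin{gather*}
\Theta_r=\begin{bmatrix}
-2\mathcal D_r&(\underline\lambda+\overline\lambda)\mathcal D_r+\mathcal G_r\\
(\underline\lambda+\overline\lambda)\mathcal D_r-\mathcal G_r&
-2\underline\lambda\overline\lambda\mathcal D_r\end{bmatrix},\\
Z_r=W_r+\begin{bmatrix}J_r\\K_r\end{bmatrix}^\top\Theta_r
\begin{bmatrix}J_r\\K_r\end{bmatrix}.
\end{gather*}
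The hypothesis of \cite[Theorem~9]{ms} is $Z_1\prec0$ and $Z_2\prec0$.

\subsection{Second main result}

\begin{theorem}
Suppose that $Z_1\prec0$.
\begin{enumerate}
\item If $Z_2\preceq0$ and \eqref{eq:sign} holds, then the conclusion of
Theorem~\ref{the:main} holds.
\item If $Z_2\prec0$, then $d=1$, and every solution exists for all times and
reaches consensus.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\geqslant2$ and $w\neq0$, and put $\zeta=\phi_r(\lambda_k)w\neq0$ and
$q=K_r\zeta$. Since $J_r\zeta=\lambda_kq$ and $q^\top\mathcal G_rq=0$,
\[
\zeta^\top(Z_r-W_r)\zeta
=2(\lambda_k-\underline\lambda)(\overline\lambda-\lambda_k)\,
q^\top\mathcal D_rq\geqslant0.
\]
Hence $Z_1\prec0$ and $Z_2\preceq0$ imply \eqref{eq:test}, and 1) follows from
Theorem~\ref{the:main}.

If $Z_2\prec0$, the same inequality gives $\Pi M(\lambda_k)\Pi^\top\prec0$.
Suppose $d\geqslant2$. The diagonal entry of $M(\lambda_k)$ indexed by the
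monomial $u_1^d$ is then that of $Q$. It is the coefficient of $u_1^{2d}$ in
\eqref{eq:slack}, namely zero, which contradicts strict negativity. So $d=1$ and
$Q=0$. The dynamics is affine, its solutions exist for all times, and
Theorem~\ref{the:main} applies with $\Omega=\R^n$.
\end{proof}

The first step is the elementary direction of the generalised
Kalman--Yakubovich--Popov lemma \cite{dinh}. Condition \eqref{eq:sign} cannot be
dropped from 1). In the example of Proposition~\ref{pro:cex}, we get $Z_1\prec0$
and $Z_2\preceq0$ from $\underline\lambda=\overline\lambda=1$, $\mathcal D_r=I$,
$\mathcal G_r=0$, $W_1=\mathrm{diag}(0,-1)$ and
$W_2=\mathrm{diag}(0,\Pi M(1)\Pi^\top)$.

\section{Examples}

Two examples show that the corrected test does apply to nonlinear agents. Both
have $A_b=-c\Gamma$, and both use the one-sided Lipschitz inequality familiar
from \cite{wu}.

Suppose that $d\geqslant2$ and that $u^\top f(u)$ has degree at most $d$. Given
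$\gamma\in\R$, write $\gamma\|u\|^2-u^\top f(u)=\xi^\top\chi(u)$. With $e_1$ the
first coordinate vector of $\R^\rho$,
\[
Q=2\gamma\Gamma^\top\Gamma-\Gamma^\top A_a-A_a^\top\Gamma
-e_1\xi^\top-\xi e_1^\top
\]
is a slack matrix. For $L(\lambda)=p(\lambda)I_n$ and $k\geqslant2$ we find
\[
\Pi M(\lambda_k)\Pi^\top=(2\gamma+1-2c\lambda_k)\,\Pi\Gamma^\top\Gamma\Pi^\top.
\]
So the test is passed as soon as
\begin{equation}
c\lambda_k\geqslant\gamma+\tfrac12,\qquad k=2,\dots,N.
\label{eq:gain}
\end{equation}
By \eqref{eq:incr}, the sign condition \eqref{eq:sign} becomes
\begin{equation}
(u-v)^\top(f(u)-f(v))\leqslant\gamma\|u-v\|^2,\quad u,v\in\Omega.
\label{eq:osl}
\end{equation}

\subsection{Bistable agent}
Let $f(u)=-u(u-2)(u-4)$ again, and take $d=4$. Since $f'(u)=4-3(u-2)^2$,
inequality \eqref{eq:osl} holds on $\R$ with $\gamma=4$. Assume
$c\lambda_k\geqslant9/2$ for $k\geqslant2$. Then $c\mathcal P\succeq0$, and
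$uf(u)$ is bounded above, so the derivative of $\sum_ix_i^2$ is bounded above.
All solutions therefore exist for all positive times, and they reach consensus by
Theorem~\ref{the:main}. The counterexample had $c\lambda_2=3$.

\subsection{Lorenz attractor}
In the second example of \cite{ms}, $\mathcal P$ is the Laplacian of the ring with
$N=8$, whose least nonzero eigenvalue is $2-\sqrt2$. The gain is $c=50$, and
\[
f(u)=\begin{bmatrix}10(u_2-u_1)\\u_1(28-u_3)-u_2\\u_1u_2-\frac83u_3\end{bmatrix}.
\]
Here $u^\top f(u)$ is quadratic, so we can take $d=2$. With $\gamma=-1/2$,
condition \eqref{eq:gain} shows that the test alone is passed even for $c=0$,
when the agents are uncoupled and can rest at different equilibria. The
conclusion drawn in \cite{ms} for $c=50$ is nevertheless correct. To prove it we
confine the agents to an absorbing set, as is done in \cite{belykh}.

Take the classical function $U(u)=u_2^2+(u_3-28)^2$ and
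$\Omega=\{U\leqslant900\}$. With $w=u_3-28$,
\[
\nabla U^\top f+2U=-\tfrac{10}3w^2-\tfrac{448}3w
\leqslant\tfrac{448^2}{120}<1700.
\]
Let $\overline U=\max_iU(x_i)$. If agent $i$ attains the maximum, convexity gives
$\nabla U(x_i)^\top(x_j-x_i)\leqslant0$ for all $j$, so the coupling does not
increase $U(x_i)$. The right derivative of $\overline U$ is thus at most
$1700-2\overline U$, whence
\[
\overline U(t)\leqslant850+\overline U(0)e^{-2t}.
\]
The second and third coordinates of the agents are bounded, and the first ones
obey a linear system driven by them. Hence every solution exists for all positive
times, and all agents eventually stay in $\Omega$.

For $v\in\Omega$ the vector $(38-v_3,\,v_2)$ has norm at most $10+30=40$. With
$\delta=u-v$ we obtain
\begin{align*}
\delta^\top(f(u)-f(v))&=-10\delta_1^2-\delta_2^2-\tfrac83\delta_3^2\\
&\qquad+\delta_1\big((38-v_3)\delta_2+v_2\delta_3\big)\\
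&\leqslant40|\delta_1|\sqrt{\delta_2^2+\delta_3^2}\leqslant20\|\delta\|^2.
\end{align*}
So \eqref{eq:osl} holds with $\gamma=20$, and \eqref{eq:gain} holds because
$50(2-\sqrt2)>29$. By Theorem~\ref{the:main}, every solution reaches consensus.

\section{Conclusion}
The main theorem of \cite{ms} fails because a slack form vanishes on monomial
vectors but need not vanish on their average. Under the sign condition
\eqref{eq:sign}, consensus of the solutions that remain in $\Omega$ for all
positive times follows by summing the LMIs over the nonzero eigenvalues. This
condition cannot be weakened as a condition on the slack matrix alone.

\end{document}
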